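\documentclass[peerreview]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand\vec{\mathbf}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Trading Redundancy for Channels in Sequence Reconstruction with Unique Insertion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiset and non-multiset models of sequence reconstruction, a $q$-ary codeword of length $n$ is sent through $N$ channels. The channels apply different patterns of $t$ insertions, but their outputs may coincide. We ask how much redundancy an additional channel saves when $q$ and $t$ are fixed and $n\to\infty$. For $t=1$ the answer is one symbol: if $N\ge2$ and $\log_q n-N\to\infty$, then the largest uniquely decodable code has size $(1+o(1))q^{n+N-1}/((q-1)n)$. We also describe the asymptotic size for all larger $N$. For $t\ge2$, one symbol costs $U=q^{t-1}\binom{n+t}{t-1}$ channels. In both models the optimal redundancy is $\max\{\log_q n-N/U,0\}+O(1)$, provided that $N$ exceeds a suitable constant multiple of $n^{t-2}\log^2 n$, and the order of this threshold cannot be lowered. When $N>U$, we obtain the asymptotic size of the largest code as well, except in narrow intervals around the multiples of $U$. The constructions are mostly probabilistic.
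\end{abstract}

\section{Introduction}

In \emph{Levenshtein's sequence reconstruction problem} \cite{Lev01a,Lev01b}, a word has to be recovered from several erroneous copies of it. A storage system that returns many copies, as DNA-based systems do, can protect its data in two ways: it can read more copies, or it can add redundancy. This paper is about the rate at which one can be exchanged for the other.

We begin with notation. Words over $\Z_q=\{0,\dots,q-1\}$ are written as $\x=x_1\dots x_n$. We put $[a,b]=\{a,\dots,b\}$ and call $\x_{[a,b]}=x_a\dots x_b$ a \emph{subword}. A \emph{run} is a maximal constant subword. The \emph{redundancy} of a code $C\subseteq\Z_q^n$ is $n-\log|C|$, where all logarithms are to the base $q$. The integers $q\ge2$ and $t\ge1$ are fixed, implied constants may depend on them, and $n\to\infty$. We write $f\sim g$ if $f/g\to1$.

Levenshtein assumed that the $N$ channels give $N$ different outputs. Under this assumption and with one insertion per channel, the optimal redundancy is $\log n+O(1)$ for $N=1$, it is $\log\log n+O(1)$ for $N=2$, and it is zero for $N\ge3$; see Cai, Kiah, Nguyen and Yaakobi \cite{CKNY} and Chrisnata, Kiah and Yaakobi \cite{CKY}. Results for more insertions are given in \cite{YLZG,SunGe}. We shall need the classical case of one channel.

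\begin{theorem}[\cite{Lev66,Ten}]\label{thm:classical}
The largest single-insertion-correcting code in $\Z_q^n$ has at least $q^{n-1}/n$ and at most $(1+o(1))q^n/((q-1)n)$ codewords. For $q=2$, its size is $(1+o(1))2^n/n$.
\end{theorem}

Junnila, Laihonen and Lehtil\"a \cite{JLL} proposed to require only that the \emph{errors} in the channels are different. A word of length $n$ has $n+1$ \emph{gaps}, numbered from $0$ to $n$. An \emph{insertion vector} of weight $t$ puts a possibly empty word into each gap, with total length $t$. The number of such vectors is
\[
M_q(n,t)=q^t\binom{n+t}{t},
\]
and their outputs on $\x$ form a multiset $M_t(\x)$. The $N$ channels apply $N$ different insertion vectors of weight $t$. In the \emph{multiset model} the decoder gets the multiset of outputs. In the \emph{non-multiset model} it gets only the set of outputs and the number $N$.

\begin{defn}
We denote by $A_q^{m}(n,t,N)$ (resp.\ $A_q^{nm}(n,t,N)$) the largest size of a code in $\Z_q^n$ for which $N$ channels always determine the transmitted codeword in the multiset (resp.\ non-multiset) model. The superscript $*$ stands for either model, and $\rho_q^*(n,t,N)=n-\log A_q^*(n,t,N)$.
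\end{defn}

Insertions in these models were studied by Junnila, Laihonen, Lehtil\"a and Padavu Devaraj \cite{JLLP}. For $t=1$, they showed that the code $\Z_q^n$ needs $\lceil n/2\rceil+2$ channels. They also gave a construction that lengthens a code by two symbols, keeps its redundancy, and raises the number of channels from $N$ to at most $\max\{N+1,3\}$ \cite[Theorem~25]{JLLP}. Applied repeatedly to the codes of Theorem~\ref{thm:classical}, it leaves the redundancy at $\log n+O(1)$ for all $N=o(n)$. They invite further work on codes, but the optimal trade-off does not seem to have been considered. We ask: \emph{how much redundancy is one more channel worth?}

Our main result is the following. Throughout the paper,
\[
U=M_q(n+1,t-1)=q^{t-1}\binom{n+t}{t-1}.
\]

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $t\ge1$. There is a constant $c=c(q,t)$ such that the following holds in both models. Put $E=0$ if $t=1$ and $E=cn^{t-2}\log^2n$ if $t\ge2$. Let $N=N(n)>E$, $k=\lceil N/U\rceil$ and $\lambda=(q-1)nq^{1-k}$.
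\begin{enumerate}[(i)]
\item Uniformly in $N$, we have
\[
\rho_q^*(n,t,N)=\max\{\log n-N/U,\,0\}+O(1).
\]
\item Assume in addition that $(k-1)U+E<N\le kU-E$, which is automatic for $t=1$, and that $k\ge2$ or $q=2$. If $\lambda\to\infty$, then
\[
A_q^*(n,t,N)\sim\frac{q^{n+k-1}}{(q-1)n}.
\]
If $\lambda\to\xi\in[0,\infty)$, then $A_q^*(n,t,N)\sim\Phi_q(\xi)q^n$, where $\Phi_q$ is given by \eqref{eq:Phi} and $\Phi_q(0)=1$.
\end{enumerate}
\end{theorem}

Thus, for $t=1$ and $N\ge2$, one more channel multiplies the optimal size by $q+o(1)$ until $N$ is close to $\log n$. Equivalently, it allows the length to grow from $n$ to $qn$ at asymptotically the same redundancy, compared with $n+2$ in \cite{JLLP}. Moreover, any number of channels with $N-\log n\to\infty$ permits redundancy $o(1)$, although redundancy zero requires about $n/2$ channels. For $t\ge2$, the condition $N>E$ has the correct order, since $N=o(n^{t-2}\log^2n)$ forces redundancy at least $(2-o(1))\log n$ (Corollary~\ref{cor:threshold}).

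The closest earlier result in method concerns codes correcting the duplication of one symbol. Their optimal size is asymptotic to $q^{n+1}/((q-1)n)$, as shown by Levenshtein \cite{Lev65} for $q=2$ and by Kova\v{c}evi\'c and Tan \cite{KT} in general. We use their packing argument and their weighted sum of run lengths, restricted to long runs. (For another channel whose errors are tied to long runs, see \cite{CMRS}.) In our models the insertions are arbitrary, and this creates a second kind of confusable pair, in which an alternating subword is complemented. The checks of \cite{CKNY} exclude such pairs, but imposing them separately loses a factor of order $\log n$ in the size of the code. The main work is to exclude them with no asymptotic loss.

Section~\ref{sec:basics} collects basic facts, and Section~\ref{sec:upper} gives an upper bound for all $t$. In Section~\ref{sec:one}, we classify the confusable pairs for $t=1$ and construct codes that meet the bound. In Section~\ref{sec:general}, we reduce the case $t\ge2$ to $t=1$ and prove Theorem~\ref{thm:main}. Section~\ref{sec:conc} lists the cases that remain open.

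\section{Basics}\label{sec:basics}

\subsection{On the Two Models}

Let $m(\y,M_t(\x))$ be the multiplicity of $\y$ in $M_t(\x)$. For distinct $\x,\x'\in\Z_q^n$, let $S_{t,\x'}(\x)$ be the number of insertion vectors of weight $t$ whose output on $\x$ contains $\x'$ as a subsequence. Put
\begin{align*}
N^m_{\x,\x'}(t)&=\sum_{\y}\min\{m(\y,M_t(\x)),\,m(\y,M_t(\x'))\},\\
N^{nm}_{\x,\x'}(t)&=\min\{S_{t,\x'}(\x),\,S_{t,\x}(\x')\}.
\end{align*}
By \cite[Section~II]{JLLP}, $N$ channels suffice for a code if and only if $N^*_{\x,\x'}(t)<N$ for all distinct codewords. Since $N^m_{\x,\x'}(t)\le N^{nm}_{\x,\x'}(t)$, we have $A_q^{nm}(n,t,N)\le A_q^m(n,t,N)$.

\begin{theorem}[{\cite[Theorem~19]{JLLP}}]\label{thm:equal}
For all distinct $\x,\x'\in\Z_q^n$, we have $N^m_{\x,\x'}(1)=N^{nm}_{\x,\x'}(1)$.
\end{theorem}

We denote this common value by $\nu(\x,\x')$, and we omit the superscript from $A_q(n,1,N)$.

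An insertion vector of weight $j$ applied to $\x$ is the same thing as a pair $(\y,T)$, where $T$ is a set of $j$ positions of $\y$ whose deletion leaves $\x$. We call this pair a \emph{pattern} of weight $j$ on $\x$. Two single deletions from $\y$ give the same word exactly when they occur in the same run. Hence, if $\y\in M_1(\x)$, then $m(\y,M_1(\x))$ is the length of the run of $\y$ containing the inserted symbol.

The next lemma turns an ambiguity under $j$ insertions into one under $t$ insertions.

\begin{lemma}\label{lem:lift}
Let $1\le j\le t$, and let $\mu$ be an integer with $0\le\mu\le N^m_{\x,\x'}(j)$ and $3j\mu\le n$. Then
\[
N^m_{\x,\x'}(t)\ge\mu\,M_q(n-3j\mu,\,t-j).
\]
\end{lemma}
\begin{proof}
We may assume that $\mu\ge1$. Choose $\mu$ triples $(\y,T,T')$ such that the pairs $(\y,T)$ are distinct patterns of weight $j$ on $\x$ and the pairs $(\y,T')$ are distinct patterns on $\x'$. Let $G$ (resp.\ $G'$) be the set of gaps of $\x$ (resp.\ $\x'$) used by at least one of these patterns. Then $|G|,|G'|\le j\mu$.

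Fix a triple. Each gap of $\y$ lies inside a gap of $\x$ and inside a gap of $\x'$. Call it \emph{free} if the former is not in $G$ and the latter is not in $G'$. The number of free gaps is at least
\[
n+j+1-(|G|+j)-(|G'|+j)\ge n+1-3j\mu.
\]
So there are at least $M_q(n-3j\mu,t-j)$ ways to insert $t-j$ further symbols into free gaps. Each of them gives a pattern of weight $t$ on $\x$ and one on $\x'$, with the same output.

The new pattern on $\x$ determines $(\y,T)$, which consists of its insertions in $G$. Therefore it determines the triple and the further insertions. The same holds for $\x'$. We have thus matched the claimed number of patterns on $\x$ one-to-one with patterns on $\x'$ having the same outputs.
\end{proof}

\subsection{On Typical Words}

Let $\Lambda=\lceil3\log n\rceil$. A word $\x\in\Z_q^n$ is \emph{regular} if no two equal subwords of length $\Lambda$ start at distinct positions at most $2t$ apart. In a uniformly random word, two given subwords of this length are equal with probability $q^{-\Lambda}$, even if they overlap. Hence
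\begin{equation}\label{eq:irregular}
|\{\x\in\Z_q^n:\x\text{ is not regular}\}|\le 2tq^n/n^2.
\end{equation}
In a regular word, runs have length at most $\Lambda$, and alternating subwords $abab\dots$ have length at most $\Lambda+1$.

Let $R_r(\x)$ be the number of runs of length at least $r$ in $\x$, and put
\[
\lambda_r=(q-1)nq^{-r}.
\]

\begin{lemma}\label{lem:runs}
Let $r=r(n)\ge1$ satisfy $\lambda_r\to\infty$, fix $0<\epsilon<1$, and let $\x\in\Z_q^n$ be uniformly random. Then $R_r(\x)>(1+\epsilon)\lambda_r$ with probability $o(1)$, and $R_r(\x)<(1-\epsilon)\lambda_r$ with probability at most $\exp(-\Omega(\lambda_r))$.
\end{lemma}
\begin{proof}
For $i\in[1,n-r]$, let $X_i$ be the indicator of the event $x_i\ne x_{i+1}=\dots=x_{i+r}$. Its mean is $\lambda_r/n$, and $R_r(\x)-\sum_iX_i\in\{0,1\}$. The differences $x_{i+1}-x_i$ are independent, and $X_i$ depends on $r$ consecutive ones. So $X_i$ and $X_j$ are independent if $|i-j|\ge r$, while $X_iX_j=0$ if $0<|i-j|<r$. The sum therefore has variance at most $\lambda_r$, and Chebyshev's inequality gives the first claim.

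For the second claim, fix an integer $B>3/\epsilon$ and cut the sequence of differences into pieces of length $Br$. In each piece, add up the $X_i$ that depend only on that piece. These sums are independent and lie in $[0,B]$. As $r=O(\log n)$, their total mean is at least $(1-1/B-o(1))\lambda_r$. The Chernoff bound completes the proof.
\end{proof}

\section{An Upper Bound on $A_q^*(n,t,N)$}\label{sec:upper}

Although the channels insert symbols, the sets that we pack are obtained by deletions, as in \cite{Lev65,KT}.

\begin{theorem}\label{thm:upper}
Fix $j\in[1,t]$, and let $r=r(n)\ge2$ satisfy $\lambda_r\to\infty$. If $N\le r^jM_q(n-3jr^j,t-j)$, then
\[
A_q^*(n,t,N)\le(1+o(1))\frac{j!\,q^{n-j}}{\lambda_r^{\,j}}.
\]
\end{theorem}
\begin{proof}
It is enough to treat the multiset model. Let $D(\x)$ be the set of words obtained from $\x$ by deleting one symbol from each of $j$ different runs of length at least $r$. Since $r\ge2$, no run disappears, and $|D(\x)|=\binom{R_r(\x)}{j}$.

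Suppose that $\vec z\in D(\x)\cap D(\x')$ and $\x\ne\x'$. Let $J$ and $J'$ be the sets of runs of $\vec z$ that are longer in $\x$ and in $\x'$, respectively. Form $\y$ from $\vec z$ by lengthening each run in $J$ by one and then each run in $J'$ by one. The runs in $J'$ have length at least $r$ in $\y$, and deleting any one symbol from each of them gives $\x$. Thus $m(\y,M_j(\x))\ge r^j$, and likewise for $\x'$. By Lemma~\ref{lem:lift}, $N^m_{\x,\x'}(t)\ge N$.

Consequently, the sets $D(\x)\subseteq\Z_q^{n-j}$ of the codewords are disjoint. By Lemma~\ref{lem:runs}, for each fixed $\epsilon\in(0,1)$ the number of codewords is at most
\[
q^{n-j}\Big/\binom{\lceil(1-\epsilon)\lambda_r\rceil}{j}+q^n\exp(-\Omega(\lambda_r)).
\]
The claim follows because $\epsilon$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $t\ge2$ and fix $0<\theta<1$. If $N\le\theta^2M_q(n,t-2)\log^2n$, then
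\[
\rho_q^*(n,t,N)\ge2(1-\theta)\log n-O(1).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $j=2$ and $r=\lceil\theta\log n\rceil+1$. Here $\lambda_r=\Theta(n^{1-\theta})$. The condition on $N$ holds for large $n$, since $M_q(n-6r^2,t-2)=(1-O(r^2/n))M_q(n,t-2)$.
\end{proof}

\section{Analysis of $A_q(n,1,N)$}\label{sec:one}

In this section $t=1$ and the number of channels is $k=k(n)\ge2$. We put $L=k-1$ and $\lambda=\lambda_L$, in agreement with Theorem~\ref{thm:main}.

\subsection{Confusable Word Pairs}

Call a run \emph{long} if its length is at least $L$. The \emph{core} $\tau(\x)$ is the word obtained from $\x$ by cutting every long run down to length $L$.

\begin{defn}
Two words form a \emph{shift pair} if one is obtained from the other by shortening a run of length at least $L+1$ by one symbol and lengthening another long run by one symbol. Two distinct words $\x,\x'$ form a \emph{local pair} if $\nu(\x,\x')\ge k$ and they are not a shift pair.
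\end{defn}

The words of a shift pair have the same core. Since multiplicities are run lengths, $\x$ and $\x'$ form a shift pair exactly when some word has multiplicity at least $k$ in both $M_1(\x)$ and $M_1(\x')$. Hence $k$ channels suffice for a code if and only if it contains no shift pair and no local pair.

\begin{example}
Let $k=3$. The words $00011$ and $00111$ form a shift pair, as $000111$ arises from each of them in three ways. The words $001$ and $011$ form a local pair: each gives $0011$ in two ways and $0101$ in one way.
\end{example}

For an alternating word $\w=abab\dots$ with $a\ne b$, let $\overline{\w}=baba\dots$ be the complementary word of the same length. Length one is allowed. It is known that two words with two common outputs differ by complementing an alternating subword \cite[Proposition~9]{CKNY}. The next lemma adds what we need about runs and cores.

\begin{lemma}\label{lem:local}
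Two distinct words of length $n$ have at most two common supersequences of length $n+1$. Moreover, the words of a local pair can be named so that $\x=\vec u\w\vec v$ and $\x'=\vec u\overline{\w}\vec v$, where $\w=abab\dots$ is non-empty, and the following hold.
\begin{enumerate}[(i)]
\item The word $\vec u$ ends with $L-1$ copies of $a$, and $\vec v$ begins with $L-1$ copies of the last symbol of $\overline{\w}$. In particular, both $\x$ and $\x'$ have a long run.
\item Either the lengths of the two cores differ by one or two, or $\tau(\x)=\vec u'\w\vec v'$ and $\tau(\x')=\vec u'\overline{\w}\vec v'$ for some words $\vec u',\vec v'$. In particular, the cores are different.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\x=\vec u\w\vec v$ and $\x'=\vec u\w'\vec v$, where $\w$ and $\w'$ have length $d\ge1$, the symbols $a=w_1$ and $b=w_1'$ differ, and $w_d\ne w_d'$. Suppose that deleting position $i$ of $\y$ gives $\x'$ and deleting position $j$ gives $\x$. If $i<j$, then $\x$ and $\x'$ agree outside $[i,j-1]$, so $\y$ begins with $\vec u\w$ and ends with $\w'\vec v$. The case $j<i$ is symmetric. Thus the only possible common outputs are
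\begin{equation}\label{eq:y12}
\y_1=\vec u\,a\,\w'\vec v=\vec u\,\w\,w_d'\vec v,\qquad
\y_2=\vec u\,b\,\w\vec v=\vec u\,\w'w_d\vec v,
\end{equation}
and each occurs only if its two expressions agree.

For a symbol $z$, let $\alpha(z)$ be the number of consecutive copies of $z$ at the end of $\vec u$, and let $\beta(z)$ be the number at the beginning of $\vec v$. If $\y_1$ occurs, then its multiplicities in $M_1(\x')$ and $M_1(\x)$ are $1+\alpha(a)$ and $1+\beta(w_d')$. For $\y_2$, they are $1+\beta(w_d)$ and $1+\alpha(b)$.

Now let the pair be local. Each common output contributes at most $k-1$ to $\nu(\x,\x')\ge k$, so both $\y_1$ and $\y_2$ occur. Then \eqref{eq:y12} gives $w_{i+1}=w_i'$ and $w_{i+1}'=w_i$ for $i<d$. Hence $\w$ is alternating and $\w'=\overline{\w}$. One of $\alpha(a)$ and $\alpha(b)$ is zero, and we name the words so that $\alpha(b)=0$. Then $\y_2$ contributes $1$, so $\y_1$ contributes exactly $k-1$. This means that
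\begin{equation}\label{eq:min}
\min\{\alpha(a),\beta(w_d')\}=L-1,
\end{equation}
which proves (i). For (ii), we consider two cases.

\textbf{Case 1:} $L\ge2$. The word $\y_1$ has $d+1$ consecutive runs of lengths $r,1,\dots,1,r'$, where $\min\{r,r'\}=L$ by \eqref{eq:min}. Shortening the first of them gives $\x'$, and shortening the last gives $\x$. If $r\ne r'$, then exactly one of these operations shortens the core, and the core lengths differ by one. If $r=r'=L$, then none of these runs is cut when the cores are formed, and the second alternative holds.

\textbf{Case 2:} $L=1$. The length of the core is now the number of runs. Let $\delta_1=1$ if $\alpha(a)>0$, and $\delta_1=0$ otherwise. Let $\delta_2=1$ if $\beta(w_d)>0$, let $\delta_2=-1$ if $\beta(w_d')>0$, and let $\delta_2=0$ otherwise. Then $R_1(\x')-R_1(\x)=\delta_1+\delta_2$, and \eqref{eq:min} excludes $(\delta_1,\delta_2)=(1,-1)$. So the first alternative holds unless $\delta_1=\delta_2=0$. In that case no run crosses an end of $\w$ or of $\overline{\w}$, and the second alternative holds.
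\end{proof}

A local pair is determined by the length of $\vec u$, the symbols $a,b$, the length $d$ of $\w$, and the symbols not prescribed by (i). The number of local pairs is therefore at most
\begin{equation}\label{eq:count}
nq^2\sum_{d\ge1}q^{n-d-2(L-1)}\le nq^{n+4-2L}=O(\lambda q^{n-L}).
\end{equation}

\subsection{Asymptotically Optimal Codes}

By \eqref{eq:count}, local pairs are rare when $k$ is large. In that case we can simply remove them from a random code.

\begin{proposition}\label{prop:large}
If $k\to\infty$ and $\lambda\to\infty$, then $A_q(n,1,k)\ge(1-o(1))q^n/\lambda$.
\end{proposition}
\begin{proof}
Fix a small $\epsilon>0$ and put $Q=\lceil(1+\epsilon)\lambda\rceil$. For every core $\tau$, choose $h(\tau)\in\Z_Q$ independently and uniformly. Let $\ell_j(\x)$ be the length of the $j$th long run of $\x$, and put
\[
C_0=\Big\{\x\in\Z_q^n: R_L(\x)\le Q,\ \sum_j j\,\ell_j(\x)\equiv h(\tau(\x))\pmod Q\Big\}.
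\]
In a shift pair the two sums differ by a non-zero integer of absolute value less than $Q$, so $C_0$ contains no shift pair. By Lemma~\ref{lem:runs}, the expected size of $C_0$ is $(1-o(1))q^n/Q$.

The words of a local pair have different cores, so both lie in $C_0$ with probability at most $Q^{-2}$. By \eqref{eq:count}, the expected number of local pairs in $C_0$ is $O(q^{n-L}/Q)=o(q^n/Q)$. Deleting one word from each of them leaves, for some $h$, a valid code of size at least $(1-o(1))q^n/Q$. The claim follows because $\epsilon$ is arbitrary.
\end{proof}

For fixed $k$, this argument may lose a constant fraction of the code. We avoid the loss by splitting the checksum into two parts. The first part depends only on the positions of certain rare markers, so it takes the same value on the two words of almost every local pair. We then prescribe \emph{different} values for it on these two words. The two parts together still locate a run, and so no additional check is needed. Checksums of marker positions are a familiar tool in deletion codes; see, for example, \cite{LP}.

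\begin{proposition}\label{prop:fixed}
If $k\ge2$ is fixed and $(q,k)\ne(2,2)$, then $A_q(n,1,k)\ge(1-o(1))q^n/\lambda$.
\end{proposition}
\begin{proof}
Here $\lambda=\Theta(n)$. Fix a small $\epsilon>0$ and put $s=\lceil\log\log n\rceil$.

\textbf{Step 1: Blocks.} If $L\ge2$, call a run \emph{special} when its length is one. If $L=1$, and hence $q\ge3$, call it special when its symbol is $0$ or $1$. A position $i$ is a \emph{cut} of $\x$ if a run ends at $i$ and is immediately followed by $4s$ special runs. Cutting $\x$ after every such position divides it into \emph{blocks}. We denote their lengths by $b_1(\x),b_2(\x),\dots$ Every block is a union of runs. The core determines which runs are special, and therefore which runs form each block.

Call a local pair \emph{stable} if its two words have the same set of cuts. We claim that
\begin{equation}\label{eq:unstable}
\text{the number of unstable local pairs is }o(nq^n).
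\end{equation}
Write such a pair as in Lemma~\ref{lem:local}, and let $W$ be the interval of length $d$ occupied by $\w$. Let $i$ be a cut of only one of the two words, and let $I=[i+1,i']$ be the interval occupied by the $4s$ special runs following it. The two words differ somewhere in $[i,i'+1]$, so $I\cup W$ is an interval. Since $|I|\ge4s$, one of the following holds: $d>2s$, the last $s$ positions of $\vec u$ lie in $I$, or the first $s$ positions of $\vec v$ lie in $I$.

The number of words of length $s$ that can be covered by special runs is $q(q-1)^{s-1}$ if $L\ge2$ and $2^s$ if $L=1$. In both cases it is $o(q^s)$. Counting as in \eqref{eq:count}, we find at most
\[
nq^2\sum_{d>2s}q^{n-d}+o(1)\cdot nq^2\sum_{d\ge1}q^{n-d}=o(nq^n)
\]
unstable pairs. This proves \eqref{eq:unstable}.

Call $\x$ \emph{good} if it is regular, $R_L(\x)\le(1+\epsilon)\lambda$, and all its blocks have length at most $\sqrt n$. All but $o(q^n)$ words are good. For the first two conditions, this follows from \eqref{eq:irregular} and Lemma~\ref{lem:runs}. For the third, the first position of any subword $(01)^{2s+1}$ is a cut, so no block contains this subword. An interval of length $\lceil\sqrt n\rceil$ has $n^{1/2-o(1)}$ disjoint places for it, and in a random word it occupies each place independently with probability $n^{-o(1)}$. A union bound over the intervals gives the claim.

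\textbf{Step 2: Colours.} We apply checks like those of \cite{CKNY} to the core. Let $\operatorname{inv}(\tau)$ be the number of pairs $i<j$ with $\tau_i>\tau_j$. The \emph{colour} of a core $\tau$ of length $|\tau|$ is
\[
\chi(\tau)=\Big(|\tau|\bmod3,\ \sum_i\tau_i\bmod q,\ \operatorname{inv}(\tau)\bmod\Lambda\Big).
\]
There are $K=3q\Lambda$ colours. The cores of a local pair of regular words have different colours. This is clear in the first alternative of Lemma~\ref{lem:local}(ii). In the second alternative, the symbol sums differ by $a-b$ if $d$ is odd. If $d$ is even, the numbers of inversions differ by $\pm d/2$, and $0<d/2<\Lambda$.

\textbf{Step 3: The code.} Put $Q=\lceil(1+2\epsilon)\lambda/K\rceil$. Choose independently and uniformly
\begin{itemize}
\item elements $\pi(1),\dots,\pi(n)\in\Z_K$,
\item a bijection $\gamma$ from the set of colours to $\Z_K$, and
\item an element $h(\tau)\in\Z_Q$ for every core $\tau$.
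\end{itemize}
A long run in the $i$th block has \emph{type} $\pi(i)$. It has \emph{rank} $j$ if it is the $j$th long run of its type from the left. Given $\pi$, the types and ranks depend only on the core. Define
\[
f(\x)=\sum_i\pi(i)\,b_i(\x)\in\Z_K,\qquad
g(\x)=\sum_{\text{long runs of }\x}\text{rank}\cdot\text{length}\in\Z_Q.
\]
Call $\x$ \emph{balanced} if all its ranks are at most $Q$. Let $C_0$ consist of the good and balanced words satisfying
\begin{equation}\label{eq:checks}
f(\x)=\gamma(\chi(\tau(\x)))\quad\text{and}\quad g(\x)=h(\tau(\x)).
\end{equation}

Fix a good word $\x$. The number of its long runs of a given type has mean at most $(1+\epsilon)\lambda/K$ and variance at most $\sum_ib_i(\x)^2\le n^{3/2}$. By Chebyshev's inequality, $\x$ is unbalanced with probability at most
\[
K\cdot\frac{n^{3/2}}{(\epsilon\lambda/K)^2}=o(1).
\]
For every $\pi$, the equations \eqref{eq:checks} hold with probability $1/(KQ)$. The expected size of $C_0$ is therefore $(1-o(1))q^n/(KQ)$.

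\textbf{Step 4: Confusable pairs in the code.} For a shift pair, the right-hand sides of \eqref{eq:checks} agree. The values of $(f,g)$ differ by the difference of the pairs $(\text{type},\text{rank})$ of two different long runs. For balanced words this difference is non-zero in $\Z_K\times\Z_Q$. So $C_0$ contains no shift pair.

For a stable local pair of good words, the block lengths agree, and hence $f(\x)=f(\x')$. The colours are different and $\gamma$ is injective, so $C_0$ contains no such pair either.

An unstable local pair of good words also has different colours and different cores. For every $\pi$, it lies in $C_0$ with probability at most $1/(K(K-1)Q^2)=O(n^{-2})$. By \eqref{eq:unstable}, the expected number of such pairs in $C_0$ is $o(q^n/n)$.

We delete one word from each remaining pair. For some choice of $\pi,\gamma,h$, this leaves a valid code of size at least $(1-o(1))q^n/(KQ)$. As $KQ\sim(1+2\epsilon)\lambda$ and $\epsilon$ is arbitrary, the proof is complete.
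\end{proof}

For $q=k=2$ every core is alternating, so it contains no rare markers. This case has an explicit checksum instead.

\begin{proposition}\label{prop:binary}
We have $A_2(n,1,2)\ge(1-o(1))2^{n+1}/n$.
\end{proposition}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

We now combine the bounds.

\begin{theorem}\label{thm:one}
If $k\ge2$ and $\lambda\to\infty$, then
\[
A_q(n,1,k)\sim\frac{q^n}{\lambda}=\frac{q^{n+k-1}}{(q-1)n}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} with $j=t=1$ and $r=k$ gives the upper bound, since $q\lambda_k=\lambda$. Every infinite sequence of lengths has a subsequence on which $k$ is constant or tends to infinity. On that subsequence, one of Propositions~\ref{prop:large}--\ref{prop:binary} gives the lower bound.
\end{proof}

\subsection{Codes of Bounded Redundancy}

It remains to consider bounded $\lambda$. Let $V(\ell,s)$ be the set of vectors of $\ell$ non-negative integers with sum $s$. (Thus $|V(0,0)|=1$, and $V(0,s)$ is empty for $s>0$.) Let $P(\ell,s)$ be the largest size of a subset of $V(\ell,s)$ with no two vectors at Manhattan distance two. Define
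\begin{equation}\label{eq:Phi}
\Phi_q(\xi)=e^{-\xi}\sum_{\ell\ge0}\sum_{s\ge0}\frac{(\xi(1-1/q))^\ell}{\ell!}\,q^{-s}P(\ell,s).
\end{equation}
Note that $\Phi_q(\xi)\ge e^{-\xi}>0$ and $\Phi_q(0)=1$.

\begin{theorem}\label{thm:window}
If $\lambda\to\xi\in[0,\infty)$, then $A_q(n,1,k)\sim\Phi_q(\xi)q^n$.
\end{theorem}
\begin{proof}
If $\xi=0$, then almost every word has no long run, and these words form a valid code by Lemma~\ref{lem:local}(i).

Let $\xi>0$, so that $L=\log n+O(1)$. By \eqref{eq:count}, there are $o(q^n)$ local pairs. Up to an error of $o(q^n)$, it is therefore enough to avoid shift pairs. Consider a core of length $n-s$ with $\ell$ long runs. By recording how much each long run exceeds $L$, we identify the words of length $n$ having this core with $V(\ell,s)$. Shift pairs then correspond to vectors at distance two. If $T_n(\ell,s)$ is the number of such cores, we get
\begin{equation}\label{eq:sumcores}
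A_q(n,1,k)=\sum_{\ell,s}T_n(\ell,s)P(\ell,s)+o(q^n).
\end{equation}

The number $T_n(\ell,s)$ counts the words of length $n-s$ with $\ell$ runs of length $L$ and no longer run. Fix $s$ and take a random word of this length. Away from the ends, a run of length exactly $L$ starts at a given position with probability $(1-1/q)\lambda/n$, and a longer run does so with probability $\lambda/(qn)$. These events are mutually independent for positions more than $L+1$ apart. Any $j$ given positions all start long runs with probability $O(n^{-j})$, because runs are disjoint. Only $O(Ln^{j-1})$ of the $j$-tuples contain two close positions or a position near an end.

By the method of factorial moments, the two numbers of runs converge to independent Poisson variables with means $\xi(1-1/q)$ and $\xi/q$. Hence
\[
q^{-n}T_n(\ell,s)\to p(\ell,s):=e^{-\xi}\frac{(\xi(1-1/q))^\ell}{\ell!}\,q^{-s}.
\]
The numbers $q^{-n}T_n(\ell,s)|V(\ell,s)|$ add up to one. So do their limits $p(\ell,s)|V(\ell,s)|$, because $\sum_s|V(\ell,s)|q^{-s}=(1-1/q)^{-\ell}$. Since $P(\ell,s)\le|V(\ell,s)|$, Scheff\'e's lemma allows us to take the limit term by term in \eqref{eq:sumcores}.
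\end{proof}

\begin{corollary}\label{cor:order}
Uniformly in $k\ge1$, we have $A_q(n,1,k)=\Theta(\min\{q^{n+k}/n,\,q^n\})$.
\end{corollary}
\begin{proof}
For $k=1$, this is Theorem~\ref{thm:classical}. A sequence of counterexamples with $k\ge2$ would have a subsequence on which $\lambda$ converges in $[0,\infty]$. This would contradict Theorem~\ref{thm:one} or Theorem~\ref{thm:window}.
\end{proof}

\section{Analysis of $A_q^*(n,t,N)$ for $t\ge2$}\label{sec:general}

We now show that for regular words, the behaviour under $t$ insertions is governed by a single insertion. In the traditional model, a reduction of this kind to codes for two channels appears in \cite{YLZG} and \cite[Theorem~4]{SunGe}. Here we have to count patterns instead of outputs, and regularity keeps their number under control.

\begin{lemma}\label{lem:minimal}
If $t\ge2$ and $\x,\x'\in\Z_q^n$ are distinct regular words, then
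\[
S_{t,\x'}(\x)\le S_{1,\x'}(\x)\,U+O(n^{t-2}\log^2n).
\]
\end{lemma}
\begin{proof}
Call a pattern of weight at most $t$ on $\x$ \emph{confusing} if its output contains $\x'$ as a subsequence. Call it \emph{minimal} if, in addition, this property is lost whenever an inserted symbol is removed. We may assume that a confusing pattern exists. We claim that there is a set $G$ of $O(\Lambda)$ gaps of $\x$ such that every minimal pattern uses only gaps in $G$.

Take a confusing pattern and an embedding of $\x'$ in its output. Say that position $i$ of $\x$ is \emph{matched} to position $i'$ of $\x'$ if they occupy the same position of the output. In that case $|i-i'|\le t$. An interval of positions of $\x$ is \emph{rigid} if its positions are matched to consecutive positions of $\x'$. A non-rigid interval contains either an unmatched position of $\x$, or two adjacent positions whose partners are separated by an unmatched position of $\x'$. Each word has at most $t$ unmatched positions, so there are at most $2t$ such obstacles. In particular, among any $2t+1$ disjoint intervals at least one is rigid.

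Put $H=(2t+1)\Lambda$, and fix one confusing pattern with one embedding. Let $G$ be the set of gaps $p$ for which $[p-H+1,p+H]$ is not a rigid subinterval of $[1,n]$ under this embedding. Then $|G|\le(4t+2)H$. For every gap $p\notin G$, there is an integer $\delta$ with $|\delta|\le t$ such that
\begin{equation}\label{eq:shift}
x_i=x'_{i+\delta}\quad\text{for all }i\in[p-H+1,p+H].
\end{equation}

Now consider any confusing pattern that uses a gap $p\notin G$, together with any embedding of $\x'$. This embedding has rigid intervals $I_1\subseteq[p-H+1,p]$ and $I_2\subseteq[p+1,p+H]$ of length $\Lambda$. They are matched to intervals $I_1+\delta_1$ and $I_2+\delta_2$, where $|\delta_1|,|\delta_2|\le t$. By \eqref{eq:shift}, the subwords of $\x'$ on $I_1+\delta_1$ and $I_1+\delta$ are equal. Since $\x'$ is regular, $\delta_1=\delta$. In the same way, $\delta_2=\delta$.

Choose $i_1\in I_1$ and $i_2\in I_2$. Change the embedding by sending $x'_{i+\delta}$ to the position of $x_i$ for every $i\in[i_1,i_2]$. Nothing changes at $i_1$ and $i_2$, so by \eqref{eq:shift} we again have an embedding of $\x'$. It avoids the symbols inserted in the gap $p$. Thus the pattern is not minimal, which proves the claim.

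It follows that there are $O(\Lambda^j)$ minimal patterns of weight $j$. There is none of weight zero, and there are exactly $S_{1,\x'}(\x)$ of weight one. Every confusing pattern of weight $t$ arises from a minimal one, say of weight $j$, by inserting $t-j$ symbols into its output. Therefore
\[
S_{t,\x'}(\x)\le S_{1,\x'}(\x)\,M_q(n+1,t-1)+\sum_{j=2}^tO(\Lambda^j)\,M_q(n+j,t-j).
\]
The last sum is $O(n^{t-2}\Lambda^2)$.
\end{proof}

This gives an approximate form of Theorem~\ref{thm:equal} for every $t$.

\begin{theorem}\label{thm:transfer}
Let $t\ge2$. There is a constant $c=c(q,t)$ such that, for large $n$, all distinct regular words $\x,\x'\in\Z_q^n$ satisfy
\[
\big|N^*_{\x,\x'}(t)-\nu(\x,\x')\,U\big|\le cn^{t-2}\log^2n
\]
in both models.
\end{theorem}
\begin{proof}
Write $\nu=\nu(\x,\x')$. Under one insertion there are at most two common outputs by Lemma~\ref{lem:local}, and each has multiplicity at most $\Lambda+1$. So $\nu=O(\log n)$, and Lemma~\ref{lem:lift} gives
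\[
N^m_{\x,\x'}(t)\ge\nu M_q(n-3\nu,t-1)=\nu U-O(n^{t-2}\log^2n).
\]
By Theorem~\ref{thm:equal}, $\nu=\min\{S_{1,\x'}(\x),S_{1,\x}(\x')\}$. Applying Lemma~\ref{lem:minimal} in both directions, we get
\[
N^{nm}_{\x,\x'}(t)\le\nu U+O(n^{t-2}\log^2n).
\]
The claim follows from $N^m_{\x,\x'}(t)\le N^{nm}_{\x,\x'}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t=1$ we have $U=1$ and $k=N$. Then (i) is Corollary~\ref{cor:order}, and (ii) follows from Theorems~\ref{thm:classical}, \ref{thm:one} and~\ref{thm:window}.

Let $t\ge2$, take $c$ from Theorem~\ref{thm:transfer}, and let $n$ be so large that $E<U$. By \eqref{eq:irregular}, removing the irregular words from a code changes its size by $O(q^n/n^2)$. By Corollary~\ref{cor:order}, this is $o(A_q(n,1,k'))$ uniformly in $k'\ge1$. Below, $\x$ and $\x'$ are distinct regular words and $\nu=\nu(\x,\x')$.

(i) If $\nu\ge k+1$, then $N^*_{\x,\x'}(t)\ge(k+1)U-E\ge N$. If $\nu=0$ or $\nu\le k-2$, then $N^*_{\x,\x'}(t)\le\nu U+E<N$. Hence
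\[
(1-o(1))A_q(n,1,\max\{k-1,1\})\le A_q^*(n,t,N)\le(1+o(1))A_q(n,1,k+1),
\]
and Corollary~\ref{cor:order} gives the claim.

(ii) If $(k-1)U+E<N\le kU-E$, then Theorem~\ref{thm:transfer} shows that $N^*_{\x,\x'}(t)\ge N$ if and only if $\nu\ge k$. Thus $A_q^*(n,t,N)\sim A_q(n,1,k)$, and the case $t=1$ applies.
\end{proof}

\section{Conclusion}\label{sec:conc}

For fixed $q$ and $t$, we have determined the optimal redundancy in both models up to an additive constant. The result covers every $N$ when $t=1$, and every $N$ above a threshold of order $n^{t-2}\log^2n$ when $t\ge2$. In this range, every $U$ channels save one symbol until the redundancy is bounded. Under the assumptions of Theorem~\ref{thm:main}(ii), we have also found the asymptotic size of the largest code. It is the same in the two models, so there the multiplicities of the outputs do not allow asymptotically larger codes.

Some cases remain open. For $q\ge3$ and $E<N\le U-E$, finding the leading constant is equivalent to finding it for single-insertion-correcting codes, and we do not improve Theorem~\ref{thm:classical}. For $t\ge2$, we have not determined the constant when $N$ is within $E$ of a multiple of $U$. Below the threshold, it would be interesting to know whether the coefficient $2(1-\theta)$ in Corollary~\ref{cor:threshold} is attained for $0<\theta<1/2$. Finally, our proofs do not give efficient encoders.

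\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Here $q=2$ and $L=1$, so every run is long. Fix a small $\epsilon>0$ and put
\[
B=\lceil(1/4+\epsilon)n\rceil,\qquad\kappa=\lceil\epsilon n\rceil,\qquad Q=2B+6\kappa.
\]
Let $e_i(\x)$ be the number of subwords $10$ in $\x_{[1,i]}$, with $e_0(\x)=0$. Call $\x$ \emph{good} if it is regular, $e_n(\x)\le B$, and
\[
\Big|\sum_{i>p}(2x_i-1)\Big|\le n^{2/3}\quad\text{for every }p\in[0,n].
\]
Since $e_n(\x)\le R_1(\x)/2$, almost all words are good by \eqref{eq:irregular}, Lemma~\ref{lem:runs} and Hoeffding's inequality. Define the integer
\[
\sigma(\x)=\sum_{i=1}^n(2x_i-1)e_i(\x)+3\kappa\sum_{i=1}^nx_i+\kappa R_1(\x).
\]
We show that, for large $n$, we have $\sigma(\x)\not\equiv\sigma(\x')\pmod Q$ whenever two good words form a shift pair or a local pair.

\textbf{Case 1:} A shift pair. The value $e_i(\x)$ is constant on each run and does not depend on the run lengths. Different runs of the same symbol have different values. Lengthening a run with value $e$ changes $\sigma$ by $-e\in[-B,0]$ if the symbol is $0$, and by $3\kappa+e\in[3\kappa,3\kappa+B]$ if the symbol is $1$. These changes are pairwise distinct modulo $Q$, and $\sigma(\x)-\sigma(\x')$ is the difference of two of them.

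\textbf{Case 2:} A local pair. By Lemma~\ref{lem:local}, the words differ by complementing an alternating subword on an interval $[p+1,p+d]$, where $d\le\Lambda+1$. Put $\delta=R_1(\x)-R_1(\x')$. Binary cores are alternating, so the second alternative of Lemma~\ref{lem:local}(ii) would force $\vec u'$ and $\vec v'$ to be empty. Then $\x$ would have at most $\Lambda+1$ runs, which is impossible for a long regular word. Hence $|\delta|\in\{1,2\}$.

After interchanging the words if necessary, we have $\eta:=\sum_i(x_i-x_i')\in\{0,1\}$. For $i\le p$, the values $e_i(\x)$ and $e_i(\x')$ are equal. For $p<i\le p+d$, both are $e_p(\x)+O(\Lambda)$. For $i>p+d$, their difference is $O(\Lambda)$ and does not depend on $i$. Since $\x$ is good, it follows that
\[
\sigma(\x)-\sigma(\x')=\eta\,(2e_p(\x)+3\kappa)+\delta\kappa+O(\Lambda n^{2/3}).
\]
If $\eta=0$, then the absolute value of this number lies between $\kappa-o(n)$ and $2\kappa+o(n)$. If $\eta=1$, then the number lies between $\kappa-o(n)$ and $Q-\kappa+o(n)$. In neither case is it divisible by $Q$.

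Thus the good words with any given value of $\sigma$ modulo $Q$ form a code for two channels. One of these codes has at least $(1-o(1))2^n/Q$ codewords. Since $Q\sim(1/2+8\epsilon)n$ and $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\end{document}
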